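\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{A Height--Depth Law for Nested Graph Neural Networks\\ on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nested Graph Neural Network (NGNN) encodes the height-$h$ rooted subgraph around each node with a base GNN and passes the results to an outer GNN. Zhang and Li proved that subgraphs of about $n^{1/2+\epsilon}$ nodes let it distinguish almost all pairs of $n$-node $r$-regular graphs. We determine what an NGNN needs in order to \textit{identify} almost every $r$-regular graph, that is, to distinguish it from all other graphs. Fix $r\ge3$, let $h\to\infty$ arbitrarily slowly, and let the outer GNN have $L$ message passing layers. The threshold is
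\[
2h+L=\log_{r-1}(n\log n)+O(1).
\]
Thus one hop of subgraph is worth two layers of message passing. Above the threshold, an injective message passing base GNN with distance features succeeds. Below it every base fails, even one that solves graph isomorphism. We obtain this from a law for arbitrary stacks of nested and message passing layers. When the heights tend to infinity, one explicit sum over the layers determines the threshold. As a consequence, identification with a pooling outer GNN requires subgraphs of total size $\Theta(n^{3/2}\sqrt{\log n})$, whereas a one-layer base GNN and a deep outer GNN achieve it with $O(n\log n)$ messages.
\end{abstract}

\section{Introduction}
Message passing graph neural networks (GNNs) describe each node by the rooted subtree around it, and their power is bounded by the Weisfeiler-Lehman (1-WL) test~\citep{xu,morris}. Regular graphs show this limit most clearly. Without node features, all nodes of all $r$-regular graphs receive one representation, however deep the network is. Random regular graphs have therefore become a standard test for more expressive architectures~\citep{li,ngnn,feng}.

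\citet{ngnn} proposed Nested Graph Neural Networks (NGNNs), which have two levels. A base GNN encodes the height-$h$ rooted subgraph of each node, and an outer GNN processes these encodings on the original graph. They proved that a height of about $(\frac12+\epsilon)\log_{r-1}n$ distinguishes almost all pairs of $r$-regular graphs. They also observed that NGNN is nearly as cheap as ordinary message passing when its subgraphs are small.

These two advantages concern different regimes, since the subgraphs in the theorem have more than $\sqrt n$ nodes. Moreover, the outer GNN in the theorem is only a pooling layer. This leaves the main design questions open. How small can the subgraphs be? Can outer depth replace subgraph height, and at what rate? Does it help to use a stronger base, such as a high-order GNN or another NGNN?

We answer these questions for random regular graphs of any fixed degree $r\ge3$. We ask that the network \textbf{identify} the graph, so that no non-isomorphic graph has the same representation. Consider any stack of nested layers and message passing layers. For a nested layer $i$, let $h_i$ be its height and let $L_i$ be the total radius of the layers after it. Put
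\[
\Lambda=\sum_{\text{nested layers }i}(r-1)^{2h_i+L_i}.
\]
If $\Lambda=o(n\log n)$, then almost every $r$-regular graph is confused with another one, whatever base GNNs are used. If $\Lambda\ge Cn\log n$ and the heights tend to infinity, then injective message passing bases with distance features identify almost every $r$-regular graph. They also give all its nodes different representations. For a two-level NGNN with $L$ outer layers, the condition says that $2h+L$ must reach the diameter of the graph, up to an additive constant.

The intuition is as follows. In a regular graph a base GNN can only report something new when it sees a cycle. A height-$h$ subgraph has about $(r-1)^{2h}$ pairs of boundary nodes, and each pair is adjacent with probability of order $1/n$. The later layers deliver about $(r-1)^L$ such reports to every node. A node should therefore hear about roughly $\Lambda/n$ cycles. If this number is much smaller than $\log n$, some nodes hear nothing, and edges between such nodes can be rewired unnoticed. The harder direction is the converse. We show that a large multiple of $\log n$ suffices, although the reports are dependent and arrive without node names.

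\section{Preliminaries}

\subsection{Notation and problem definition}
We fix $r\ge3$ and write $b=r-1$. The graph $G$ is uniform among simple $r$-regular graphs on $V=\{1,\dots,n\}$, where $rn$ is even. It has no node or edge features. An event holds \textit{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Constants, including those in $O(\cdot)$, depend only on $r$. Put
\[
D=\log_b(n\log n).
\]
The diameter of $G$ is $D+O(1)$ w.h.p.~\citep{diam}.

We write $d(\cdot,\cdot)$ for distance and $B_h(S)$ for the set of nodes within distance $h$ of a node or node set $S$. The \textit{rooted subgraph} $G_v^h$ is induced by $B_h(v)$ and has root $v$. A network \textit{identifies} $G$ if every graph with the same output is isomorphic to $G$. It \textit{separates the nodes} of $G$ if their final states are pairwise distinct.

\subsection{Weisfeiler-Lehman test}
One round of 1-WL replaces a node coloring $\chi$ by $v\mapsto(\chi(v),\ms{\chi(u):u\sim v})$. We write $\WL^t[\chi]$ for the result of $t$ rounds. We use two standard facts. First, $\WL^t[\chi](v)$ determines the tree of non-backtracking walks of length at most $t$ from $v$, with each walk colored by its endpoint, up to isomorphism. Second, suppose that $\chi$ is computed by an isomorphism-invariant rule and is injective on $G$. Then the multiset of colors $\WL^1[\chi]$ identifies $G$, because it lists the nodes and their neighbors by unique names.

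\section{The height--depth law}

\subsection{Limitations of pairwise discrimination}
Distinguishing two independent random regular graphs is a weak test. Their short cycle counts are asymptotically independent Poisson variables~\citep{mww}, so the number of cycles of one slowly growing length already passes it. Such a statistic says almost nothing else about the graph. In contrast, if a network identifies a set of graphs, then every graph invariant on that set is a function of its output. Separating the nodes gives the corresponding guarantee for node-level tasks on a given graph.

\subsection{Nested networks}
We study a class of networks that contains the two-level NGNN as well as deeper stacks.

\begin{definition}\textbf{(Nested network)}
A nested network starts from a constant node state $\chi$ and applies a sequence of layers, at least one of which is nested.
\begin{itemize}[leftmargin=2em]
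\item A \textbf{message passing layer} has radius $1$. It replaces $\chi(v)$ by a function of $\WL^1[\chi](v)$.
\item A \textbf{nested layer} of height $h\ge1$ has radius $h$. It replaces $\chi(v)$ by an arbitrary isomorphism invariant of the rooted subgraph $G_v^h$ colored by $\chi$. This invariant is called the \textbf{base}.
\end{itemize}
The output is the multiset of final states. A \textbf{two-level NGNN} consists of one nested layer of height $h$ followed by $L\ge0$ message passing layers.
\end{definition}

Every graph pooling is a function of this output. The architecture analyzed in \citep{ngnn} is the two-level NGNN with $L=0$. Our lower bound allows all bases, and our upper bounds use only the following two.

\begin{definition}\textbf{(Standard network)}
The \textbf{distance base} gives each node $x$ of $G_v^h$ the color $(\chi(x),d(v,x))$, runs $3h$ rounds of 1-WL inside $G_v^h$, and returns the multiset of colors. A network is \textbf{standard} if its nested layers use the distance base and its message passing layers are injective. The \textbf{degree base} returns only the multiset of degrees of $G_v^h$.
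\end{definition}

The distance base is an injective message passing GNN with distance encoding~\citep{li} and subgraph pooling. The degree base is a one-layer GNN with subgraph pooling, and it does not know which node is the root. The required injective aggregations exist by \citep{xu}.

\subsection{The representation power of nested networks}
For a nested layer $i$, let $h_i$ be its height and let $L_i$ be the sum of the radii of all later layers. Define
\begin{equation}
\Lambda=\sum_{\text{nested layers }i}b^{\,2h_i+L_i}.
\end{equation}

\begin{theorem}\label{thm:main}
For every fixed $r\ge3$ there is a constant $C$ such that the following hold for every sequence of nested networks, one for each $n$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For arbitrary bases, both of the following failures occur with probability at least $1-C\Lambda/(n\log n)-o(1)$. Two nodes of $G$ have the same final state. There is an $r$-regular graph $G'\not\cong G$ on $V$ in which every node has the same final state as in $G$.
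\item If the networks are standard, their smallest height tends to infinity, and $\Lambda\ge Cn\log n$, then w.h.p.\ they identify $G$ and separate its nodes.
\item For two-level NGNNs with $h\le\frac12\log_bn$, part (b) remains true when the distance base is replaced by the degree base.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:tools}--\ref{app:lower}. For a two-level NGNN we have $\Lambda=b^{2h+L}$, which gives the following.

\begin{corollary}\label{cor:two}
Fix $r\ge 3$. If $2h+L-D\to-\infty$, then w.h.p.\ a two-level NGNN with any base neither identifies $G$ nor separates its nodes. If $h\to\infty$ and $2h+L\ge D+\log_bC$, then w.h.p.\ the standard two-level NGNN does both.
\end{corollary}

We draw three conclusions for networks with growing heights. First, height and depth can be exchanged at the rate of one to two, from $L=0$ down to heights that grow arbitrarily slowly. Second, the strength of the base hardly matters. If any network of a given shape identifies $G$ w.h.p., then $\Lambda=\Omega(n\log n)$. The standard network of that shape then succeeds after $O(1)$ further message passing layers. This covers high-order GNNs as bases, and also the high-order NGNNs proposed in \citep[Appendix B]{ngnn}. Third, a stack of $m$ nested layers of equal height $h$ has $\Lambda=\Theta(b^{(m+1)h})$, so its threshold is $(m+1)h=D+O(1)$.

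\subsection{Discussion}
\textbf{Complexity.} Consider a two-level NGNN with $L=\lceil\alpha\log_bn\rceil$, where $0\le\alpha\le1$. W.h.p.\ every height-$h$ subgraph of $G$ has $\Theta(\min(b^h,n))$ nodes (Lemma~\ref{lem:typical}). By Theorem~\ref{thm:main}, the subgraph size that is necessary and sufficient for identification w.h.p.\ is
\[
\Theta\big(n^{(1-\alpha)/2}\sqrt{\log n}\big).
\]
With a pooling outer GNN ($\alpha=0$), the subgraphs have total size $\Theta(n^{3/2}\sqrt{\log n})$. With $\alpha=1$, subgraphs of $\Theta(\sqrt{\log n})$ nodes and the degree base suffice, and the whole network sends $O(n\log n)$ messages. The order $n\log n$ is optimal for the cost $\sum_v|B_h(v)|+nL$, because identification forces $L\ge\frac12\log_bn$ or $b^h=\Omega(n^{1/4})$.

\textbf{Scope.} Some growth of the heights is necessary. If all heights are at most a constant $h$, then with probability bounded away from zero $G$ has no cycle of length at most $2h+1$~\citep{mww}, and all nodes receive one state. We treat fixed $r$, while the pairwise theorem of \citep{ngnn} allows $r<\sqrt{2\log n}$. Our upper bounds concern representation power with injective aggregation. They make no claim about training or numerical precision.

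\section{Related work}
The height $(\frac12+\epsilon)\log_bn$ goes back to \citet{bollobas82}, who distinguished the nodes of a random regular graph by their distance sequences. Analogous sufficient conditions were proved for distance encoding~\citep{li}, NGNN~\citep{ngnn} and $K$-hop message passing~\citep{feng}. The closest sharp result is due to \citet{mosselsun}. They showed that $D/2+O(1)$ is the radius at which a random regular graph becomes reconstructible from the isomorphism types of its rooted subgraphs. In our terms this is a single nested layer whose base is a complete invariant. Theorem~\ref{thm:main} shows that a message passing base attains their threshold, and it determines the threshold for every stack with growing heights. Rewiring two edges whose surroundings look alike is the usual obstruction in this literature~\citep{mosselross,mosselsun}, and we use it too.

At the other end of the trade-off, \citet{kucera} used short cycles as anchors for canonical labeling. \citet{isaev} proved that, for degrees between a large constant and $n/2$, w.h.p.\ 1-WL turns every non-constant coloring into an injective one within $2\operatorname{diam}(G)+3$ rounds. For large $r$, their theorem already implies that small subgraphs and $2D+O(1)$ outer layers suffice. It does not give the optimal depth or its dependence on the height. Anti-concentration of Littlewood--Offord type is central to their analysis and to that of \citet{akm}. Our proofs also borrow switchings that preserve short cycles from \citet{mww}, and the idea of resampling the boundary of a small ball from \citet{bhy}.

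A separate line of work studies the worst case. Node-based subgraph GNNs are bounded by 3-WL~\citep{frasca} and form a strict hierarchy~\citep{swl}. Deeper nesting with marked nodes increases worst-case power~\citep{qian,soeteman}. Theorem~\ref{thm:main} shows that, on random regular graphs, placing such models inside subgraphs of growing height saves at most a constant number of message passing layers.

\section{Conclusions}
For fixed degree and growing heights, the single quantity $\Lambda$ determines, up to a constant factor, when a nested network can identify almost all regular graphs. For two levels, the threshold is that $2h+L$ reaches the diameter. Large subgraphs are unavoidable when the outer GNN only pools. With a deep outer GNN, very small subgraphs and a one-layer base give a complete representation of almost every regular graph at near-linear cost.

\begin{thebibliography}{99}\small
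\bibitem[Zhang and Li(2021)]{ngnn} M. Zhang and P. Li. Nested graph neural networks. \textit{NeurIPS}, 2021.
\bibitem[Xu et~al.(2019)]{xu} K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? \textit{ICLR}, 2019.
\bibitem[Morris et~al.(2019)]{morris} C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. \textit{AAAI}, 2019.
\bibitem[Li et~al.(2020)]{li} P. Li, Y. Wang, H. Wang, and J. Leskovec. Distance encoding: Design provably more powerful neural networks for graph representation learning. \textit{NeurIPS}, 2020.
\bibitem[Feng et~al.(2022)]{feng} J. Feng, Y. Chen, F. Li, A. Sarkar, and M. Zhang. How powerful are $K$-hop message passing graph neural networks. \textit{NeurIPS}, 2022.
\bibitem[Bollob\'as and Fernandez de la Vega(1982)]{diam} B. Bollob\'as and W. Fernandez de la Vega. The diameter of random regular graphs. \textit{Combinatorica}, 2, 1982.
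\bibitem[McKay et~al.(2004)]{mww} B. McKay, N. Wormald, and B. Wysocka. Short cycles in random regular graphs. \textit{Electron. J. Combin.}, 11:R66, 2004.
\bibitem[Bollob\'as(1982)]{bollobas82} B. Bollob\'as. Distinguishing vertices of random graphs. \textit{Ann. Discrete Math.}, 13, 1982.
\bibitem[Mossel and Sun(2015)]{mosselsun} E. Mossel and N. Sun. Shotgun assembly of random regular graphs. arXiv:1512.08473, 2015.
\bibitem[Mossel and Ross(2015)]{mosselross} E. Mossel and N. Ross. Shotgun assembly of labeled graphs. arXiv:1504.07682, 2015.
\bibitem[Ku\v{c}era(1987)]{kucera} L. Ku\v{c}era. Canonical labeling of regular graphs in linear average time. \textit{FOCS}, 1987.
\bibitem[Isaev et~al.(2026)]{isaev} M. Isaev, T. Makai, B. McKay, P. Pra{\l}at, J. Tan, and M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567, 2026.
\bibitem[Anastos et~al.(2024)]{akm} M. Anastos, M. Kwan, and B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
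\bibitem[Bauerschmidt et~al.(2019)]{bhy} R. Bauerschmidt, J. Huang, and H.-T. Yau. Local Kesten--McKay law for random regular graphs. \textit{Comm. Math. Phys.}, 369, 2019.
\bibitem[Frasca et~al.(2022)]{frasca} F. Frasca, B. Bevilacqua, M. Bronstein, and H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. \textit{NeurIPS}, 2022.
\bibitem[Zhang et~al.(2023)]{swl} B. Zhang, G. Feng, Y. Du, D. He, and L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. \textit{ICML}, 2023.
\bibitem[Qian et~al.(2022)]{qian} C. Qian, G. Rattan, F. Geerts, C. Morris, and M. Niepert. Ordered subgraph aggregation networks. \textit{NeurIPS}, 2022.
\bibitem[Soeteman and ten Cate(2025)]{soeteman} A. Soeteman and B. ten Cate. Logical expressiveness of graph neural networks with hierarchical node individualization. arXiv:2506.13911, 2025.
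\bibitem[Wormald(1999)]{wormald} N. Wormald. Models of random regular graphs. In \textit{Surveys in Combinatorics}, 1999.
\bibitem[Bollob\'as(1988)]{iso} B. Bollob\'as. The isoperimetric number of random regular graphs. \textit{European J. Combin.}, 9, 1988.
\bibitem[Lubetzky and Sly(2010)]{ls} E. Lubetzky and A. Sly. Cutoff phenomena for random walks on random regular graphs. \textit{Duke Math. J.}, 153, 2010.
\bibitem[Hoory et~al.(2006)]{hlw} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \textit{Bull. Amer. Math. Soc.}, 43, 2006.
\bibitem[Erd\H{o}s(1945)]{erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \textit{Bull. Amer. Math. Soc.}, 51, 1945.
\bibitem[Alon and Spencer(2016)]{alon} N. Alon and J. Spencer. \textit{The Probabilistic Method}. Wiley, 4th edition, 2016.
\end{thebibliography}

\appendix

\section{Tools for the proof of Theorem~\ref{thm:main}}\label{app:tools}
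We first outline the argument. For the upper bound, fix two nodes $u$ and $w$. The state of each determines a small tree with numbers on its leaves. We reveal enough of the graph to know the tree of $w$, while the labels of $u$ remain linear functions of the unrevealed edges. Lemma~\ref{lem:tree} then makes a match exponentially unlikely in the number of leaves. Appendix~\ref{app:upper} carries this out for large and for small heights. For the lower bound, Appendix~\ref{app:lower} finds two nodes that hear about no cycle and switches two edges at these nodes.

\textbf{The pairing model.} Give each node $r$ half-edges and match all half-edges uniformly at random. The resulting multigraph is simple with probability bounded away from zero, and is then distributed as $G$~\citep{wormald}. Loops and double edges count as cycles of lengths $1$ and $2$. A walk is \textit{non-backtracking} if it never leaves a node through the half-edge by which it has just entered. To \textit{expose} a node set is to reveal all pairs touching it. Unions of balls are exposed by breadth-first search (BFS). The unrevealed half-edges are called \textit{free}, and their matching is conditionally uniform. A BFS step is a \textit{collision} if it reaches a node that was already discovered. We always have $|B_a(v)|\le3b^a$.

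\subsection{Typical graphs}
For a node $u$ and a node set $W$, let $X_a(u,W)=\{x:d(x,u)=a<d(x,W)\}$.

\begin{lemma}\label{lem:typical}
There are constants $c>0$ and $a_*$ such that w.h.p.\ $G$ has the following properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item At least $c|S|$ edges leave every set $S$ with $|S|\le n/2$.
\item Every rooted subgraph of height at most $\frac15\log_bn$ has at most one cycle.
\item Every set $S$ with $|S|\le cn$ spans at most $(1+\frac1{4r+4})|S|$ edges.
\item $|B_j(S)|\ge c|S|b^j$ for all $S$ and $j$ with $|B_j(S)|\le n/2$.
\item $|X_a(u,W)|\ge cb^a$ whenever $W$ is one node or two adjacent nodes, $u\notin W$, $a\ge a_*$ and $b^a\le cn$.
\end{enumerate}
\end{lemma}

We call a pairing \textit{typical} if its graph is simple and satisfies (T1)--(T5).

\begin{proof}
Properties (T1), (T2) and (T3) are known. See \citep{iso}, \citep[Lemma 2.1]{ls} and \citep[Theorem 4.16]{hlw}, respectively.

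\textit{Collisions.} Run BFS from a set $S$ of size $s\ge1$, and let $s\le m\le n/2$. Each of the first $m$ steps is a collision with conditional probability at most $4m/n$. Put $x=40(\sqrt{sm}+m^{3/2}/\sqrt n)$. The probability of at least $x$ collisions in these steps is at most
\[
\Big(\frac{4em^2}{nx}\Big)^x\le\exp\big(-20\sqrt{sm}\,\log(en/m)\big)\le(en/s)^{-10s}.
\]
The last step uses $\log(en/s)\le(1+\log(m/s))\log(en/m)\le2\sqrt{m/s}\,\log(en/m)$. There are at most $(en/s)^s$ sets of size $s$, and $(en/s)^s\ge n$. So we can take a union bound over all $S$ and $m$. Let $m_j=|B_j(S)|$, and let $z_j$ be the number of collisions while exposing $B_j(S)$, which takes at most $rm_j$ steps. W.h.p., for all $S$ and $j$,
\begin{equation}\label{eq:coll}
z_j=O\Big(m_j\big(\sqrt{s/m_j}+\sqrt{m_j/n}\big)\Big).
\end{equation}
(If $rm_j>n/2$, this is trivial.)

\textit{Proof of (T4).} Counting the half-edges at $B_j(S)$ gives $rm_j\le2(m_j-s)+(m_{j+1}-m_j)+2z_j$. Hence $m_{j+1}\ge bm_j(1-\delta_j)$, where $\delta_j=2z_j/(bm_j)$. Since also $m_{j+1}\ge m_j$, we get $m_{j+1}\ge bm_je^{-O(\delta_j)}$. By (T1), $m_j$ grows geometrically while $m_j\le n/2$. By (\ref{eq:coll}), the sum of the $\delta_j$ over this range is therefore $O(1)$. This proves (T4).

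\textit{Proof of (T5).} We first show that $|X_a(u,W)|\ge b^{a-2}$ for each constant $a\ge2$. The graph $H=G_u^{2a}$ has at most one cycle, and $W$ meets at most one component of $H-u$. Suppose some component of $H-u$ is a tree, is attached to $u$ by one edge, and avoids $W$. Then its $b^{a-1}$ nodes at distance $a$ from $u$ lie in $X_a(u,W)$, since any path of length at most $a$ ending at one of them stays in $H$. As $r\ge3$, such a component exists unless the cycle passes through $u$ and $W$ avoids the component containing the rest of the cycle. In that case take a neighbor of $u$ on the cycle and a tree branch hanging from it. Every path in $H$ from $W$ to this branch passes through $u$. So the branch contributes $b^{a-2}$ nodes.

Now run BFS from $\{u\}\cup W$, and write $X_a=X_a(u,W)$. A node of $X_a$ has $b$ half-edges besides the one leading to its parent. Each belongs to a collision or discovers a child. The child lies in $X_{a+1}$ unless it is an endpoint of a collision with a node of depth $a$. Thus $|X_{a+1}|\ge b|X_a|-2z_a$. By (\ref{eq:coll}),
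\[
|X_a|/b^a\ge b^{-2}-O(b^{-a_*/2})-O\big(\sqrt{b^a/n}\big)\qquad(a\ge a_*).
\]
Take $a_*$ large and $c$ small.
\end{proof}

\subsection{Short cycles and switchings}
Let $S_h$ be the set of nodes $v$ for which $G_v^h$ is not a tree. Then
\begin{equation}\label{eq:Sh}
S_h=\bigcup_{\text{cycles }Z,\ |Z|\le2h+1}B_{h-\lfloor|Z|/2\rfloor}(Z).
\end{equation}
Indeed, for a node $v$ in one of these balls, $G_v^h$ contains $Z$. Conversely, take a BFS tree of $G_v^h$ and a non-tree edge. If the lowest common ancestor of its ends has depth $p$, the edge closes a cycle of length at most $2(h-p)+1$. This argument also shows that both ends of a non-tree edge, and all their ancestors, lie in $S_h$.

A \textit{switching} replaces two edges $uu'$ and $ww'$ by $uw$ and $u'w'$.

\begin{lemma}\label{lem:switch}
If two edges are at distance at least $\ell$ and neither lies on a cycle of length at most $\ell$, then switching them preserves the set of cycles of length at most $\ell$.
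\end{lemma}
\begin{proof}
No such cycle is destroyed. Suppose one is created, and delete the new edges from it. One or two paths remain. Either one of them joins the two old edges, or one of them joins $u$ to $u'$. The first case contradicts the distance assumption. The second gives an old cycle of length at most $\ell$ through $uu'$.
\end{proof}

\subsection{Anti-concentration}
In the next two lemmas, $P$ is a uniform perfect matching on $N$ points, and $\Omega_0$ is a set of points. A \textit{weight} is a nonnegative function on pairs of points that vanishes unless both points lie in $\Omega_0$.

\begin{lemma}\label{lem:scalar}
Let $|\Omega_0|\le N/4$, and let $g$ be a weight that is positive on at least $\lambda N$ pairs. Then $\Pr(\sum_{p\in P}g(p)=y)\le C_0/\sqrt\lambda$ for every $y$, where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
We may assume that $\lambda$, and hence $N$, is large. Let $X$ count the pairs of $P$ with positive weight, and let $\mu=\E X$. Then $\lambda\le\mu\le N/8$ and $\E X(X-1)\le\mu^2(N-1)/(N-3)$. So $\operatorname{Var}X\le2\mu$, and $\Pr(X<\lambda/2)\le8/\lambda$.

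Group the pairs of $P$ into couples uniformly at random, leaving one over if $N/2$ is odd. Each couple covers four points. Call such a quadruple \textit{useful} if exactly two of its points lie in $\Omega_0$ and these two have positive weight. At least $N/4+X$ pairs of $P$ avoid $\Omega_0$. Given $P$, reveal the mates of its positive pairs one at a time. There are at least $X/2$ steps, and each produces a useful quadruple with conditional probability at least $1/2$. Hence there are at least $\lambda/16$ useful quadruples, except with probability $O(1/\lambda)$.

Given the partition into quadruples, the matchings inside them are independent and uniform. Condition also on the matchings inside the quadruples that are not useful. The sum becomes a constant plus $\sum_jg_j\xi_j$, where $g_j>0$ and the $\xi_j$ are independent Bernoulli$(1/3)$ variables. A weighted sum of $q$ independent fair bits with nonzero weights takes any value with probability $O(q^{-1/2})$~\citep{erdos}. Write each $\xi_j$ as a Bernoulli$(2/3)$ variable times a fair bit, and condition on the first factors. The lemma follows.
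\end{proof}

\begin{lemma}\label{lem:tree}
For each $\gamma>0$ there is $\kappa=\kappa(r,\gamma)>0$ with the following property. Let $|\Omega_0|\le N/6$. Let $T$ be a rooted tree with $K$ leaves in which every internal node has between $2$ and $r$ children. Label leaf $i$ by $Y_i=x_i+\sum_{p\in P}g_i(p)$, where $x_i$ is a constant and $g_i$ is a weight. Suppose that, for some $m,\Delta>0$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item for each $i$, some set $E_i\subseteq\Omega_0$ of size at most $m/K$ meets every pair on which $g_i$ is positive;
\item some graph $\Gamma$ on $\Omega_0$ has maximum degree at most $\Delta$ and at least $\gamma m\Delta$ edges, each positive for some $g_i$;
\item $K\le\kappa m\Delta/N$.
\end{enumerate}
Then $(T,Y)$ is isomorphic to any given labeled tree with probability at most $e^{-K}$.
\end{lemma}
\begin{proof}
The tree has at most $K$ internal nodes, so at most $|\operatorname{Aut}T|\le(r!)^K$ label vectors give the required isomorphism type. Fix one such vector $y$. We reveal $P$ in $\lceil\gamma K/4\rceil$ stages. Each stage chooses a leaf $i$ and reveals the partners of $E_i$, which determines $Y_i$.

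Before any stage, at most $2(\gamma K/4)(m/K)=\gamma m/2$ points have been matched. So at least $\gamma m\Delta/2$ edges of $\Gamma$ still have both ends unmatched. Choose $i$ so that $g_i$ is positive on at least $\gamma m\Delta/(2K)\ge\gamma N/(2\kappa)$ of them. At least $N-2|\Omega_0|\ge4|\Omega_0|$ points are unmatched, so Lemma~\ref{lem:scalar} applies to the remaining matching. It bounds the conditional probability of $Y_i=y_i$ by $\theta=C_0\sqrt{2\kappa/\gamma}$. For small $\kappa$, the total probability is at most $(r!)^K\theta^{\gamma K/4}\le e^{-K}$.
\end{proof}

In all applications, the points are the free half-edges, $N=(1-o(1))rn$ and $|\Omega_0|=o(n)$.

\section{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:upper}
Let $\psi_h(v)$ be the color of $v$ after $h+1$ rounds of 1-WL in the uncolored graph $G_v^h$. The distance base of any height at least $h$ determines $\psi_h(v)$, since it can ignore the input states and the nodes beyond distance $h$. Let $e_h(v)$ be the number of edges of $G_v^h$. Both bases of height $h$ determine $e_h(v)$ and whether $v\in S_h$. Call a height \textit{large} if it exceeds $2\log_b\log n$, and \textit{small} otherwise.

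\subsection{Large heights}
For large heights we use the edges between the outermost nodes that $u$ can see.

\begin{lemma}\label{lem:large}
Let $h$ be large, let $L\ge0$ and $R=h+L$, and suppose $b^R\le n/\sqrt{\log n}$. For nodes $u\ne w$ there is an event $\mathcal E$ with the following properties.
\begin{enumerate}[label=(\arabic*),leftmargin=2.5em]
\item It contains every typical pairing with $\WL^L[\psi_h](u)=\WL^L[\psi_h](w)$.
\item It is determined by exposing $B_R(\{u,w\})$.
\item Given the exposure of $B_{R-1}(u)\cup B_R(w)$, its probability is at most $\exp(O(1)-\Omega(b^{2h+L}/n))$.
\end{enumerate}
If $b^{2h}\le n$, the same holds with $e_h$ in place of $\psi_h$.
\end{lemma}
\begin{proof}
A \textit{route} from $v$ is a non-backtracking walk of length $L$ from $v$ to a node $z$, followed by a non-backtracking walk of length $h$ from $z$ to a node $x$. Backtracking at $z$ is allowed. The \textit{value} of the route is the degree of $x$ in $G_z^h$. There are at most $3b^R$ routes from $v$. For $k\le R$, let $T_v$ be the tree of prefixes of routes up to length $k$. Label each of its $K=\Theta(b^k)$ leaves by the total value of the routes extending it. In a simple graph, $\WL^L[\psi_h](v)$ determines this labeled tree up to isomorphism.

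Expose $B_{R-1}(u)\cup B_R(w)$. Let $A$ be the set of free half-edges at $B_R(u)$, and put
\[
\mathcal E=\{|A|\ge cb^R\text{ and }T_u\cong T_w\}.
\]
Property (2) is immediate. For each node of $X_{R+1}(u,\{w\})$, the last edge of a shortest path from $u$ has both ends outside the exposed set. It therefore contributes a half-edge to $A$, and (T5) gives (1).

For (3), assume $|A|\ge cb^R$. The exposure determines the labeled tree $T_w$, all routes from $u$, and all sets $B_h(z)$ with $z\in B_L(u)$. A pair of free half-edges adds to the value of a route exactly when one is at $x$ and the other is at $B_h(z)$. So the labels of $T_u$ have the form required by Lemma~\ref{lem:tree}, with $\Omega_0=A$. Let $E_i$ consist of the free half-edges at the ends of the routes extending leaf $i$. All leaves have equally many extensions, so (i) holds with $m=3rb^R$.

Each $e\in A$ is at distance exactly $R$ from $u$. Fix a shortest path to it, and let $z(e)$ be the node reached after $L$ steps. Join $e$ and $f$ in $\Gamma$ if $z(e)=z(f)$. Each such pair has positive weight for some leaf. The graph $\Gamma$ consists of at most $3b^L$ cliques, each of size at most $\Delta=3rb^h$. By convexity it has at least $\frac12(|A|^2/(3b^L)-|A|)=\Omega(m\Delta)$ edges. So (ii) holds with a constant $\gamma$.

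Choose the largest $k\le R$ with $K\le\kappa m\Delta/(rn)$. If there is no such $k\ge1$, then $b^{2h+L}=O(n)$ and (3) is trivial for any $k$. Otherwise $K=\Omega(b^{2h+L}/n)$, and Lemma~\ref{lem:tree} gives (3).

If $b^{2h}\le n$, we can also require $k\le L$ without changing this estimate of $K$. Label a leaf by the sum of $e_h(z)$ over its non-backtracking extensions of length $L$. This labeled tree is determined by $\WL^L[e_h]$. A free half-edge at $B_h(z)$ is at distance exactly $h$ from $z$, so the same sets $E_i$ and the same graph $\Gamma$ work.
\end{proof}

Let $C_1$ be a sufficiently large constant. A union bound over $u$ and $w$ gives the following for large $h$:
\begin{equation}\label{eq:single}
C_1n\log n\le b^{2h+L}\le b^2C_1n\log n\quad\Longrightarrow\quad\WL^L[\psi_h]\text{ is injective w.h.p.}
\end{equation}
Here $b^R=O(n/\log n)$, so the lemma applies. The same holds for $e_h$ if $b^{2h}\le n$. Let $h_*$ be the least integer with $b^{2h_*}\ge C_1n\log n$. In particular, $\psi_{h_*}$ is injective w.h.p.

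Identification also requires the adjacencies between the resulting colors. The next lemma shows that the base can find them without an outer layer.

\begin{lemma}\label{lem:pool}
W.h.p., for every $H>h_*$, the multiset of outputs of the distance base of height $H$ identifies $G$.
\end{lemma}
\begin{proof}
Write $h=h_*$. We claim that w.h.p., for every $v$, the neighbors of $v$ have distinct colors after $h$ rounds of 1-WL in the uncolored graph $G_v^h$.

Fix distinct nodes $v,u,w$, expose $B_{h-1}(\{v,w\})$, and suppose that $u$ and $w$ are neighbors of $v$. Give a non-backtracking walk of length $h-1$ from $u$ or $w$ the degree of its endpoint in $G_v^h$ as its value. Form the labeled prefix trees $T_u$ and $T_w$ as in Lemma~\ref{lem:large}. Equal colors imply $T_u\cong T_w$, and the exposure determines $T_w$. Let $\Omega_0$ be the set of free half-edges at $B_h(v)$, and let $A$ consist of those at $B_{h-1}(u)$. For a typical pairing, (T5) applied to $X_h(u,\{v,w\})$ gives $|A|\ge cb^h$. When this inequality holds, apply Lemma~\ref{lem:tree} with $E_i$ as before, with $\Gamma$ the complete graph on $A$, and with $m=\Delta=3rb^h$. Since $C_1$ is large, we can choose $K\ge4\log n$. A union bound over $v,u,w$ proves the claim.

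The distance base at $v$ has $3H\ge3h+1$ rounds. Its first $h$ rounds determine the colors in the claim. If these are distinct, each neighbor $z$ of $v$ is singled out by its color and its distance to the root. The next $h$ rounds determine, for all these $z$ at once, which nodes belong to $B_h(z)\subseteq B_H(v)$. Another $h+1$ rounds determine each $\psi_h(z)$. Thus, in any graph, the output at $v$ determines whether the claim holds at $v$. If it does, the output also determines $\WL^1[\psi_h](v)$. Since $\psi_h$ is injective on $G$, the lemma follows.
\end{proof}

\subsection{Small heights}
For small heights, $u$ may see almost the whole graph. We then condition on the short cycles, explore both from them and from $u$, and use the edges where the two explorations meet.

\begin{lemma}\label{lem:small}
There is a constant $C_2$ with the following property. Let $1\le|S|\le\sqrt n$ and $\ell_0=O(\log\log n)$. Let $F_0$ be a partial pairing whose pairs all touch $S$. Let $\mathcal C$ be the event that the pairing contains $F_0$ and that all its cycles of length at most $\ell_0$ lie in $F_0$, and suppose $\Pr(\mathcal C)>0$. If $t\ge\log_b(n\log n/|S|)+C_2$ and $u\ne w$, then
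\[
\Pr\big(\text{the pairing is typical and }\WL^t[1_S](u)=\WL^t[1_S](w)\mid\mathcal C\big)=O(n^{-3}).
\]
\end{lemma}
\begin{proof}
Let $M=C_3\sqrt{n\log n}$. The constants in Steps 1 and 2 will not depend on $C_3$. Let $j\ge1$ be the least radius with $|B_j(S)|\ge M$. It exists for typical pairings, and then $|B_j(S)|\le(r+1)M$. By (T4), $j\le\log_b(M/|S|)+O(1)$.

\textit{Step 1: a radius at which both explorations have many free half-edges.} Let $a_0$ be the largest integer with $6rb^{a_0}\le cM/2$. Let $a_1$ be the least integer with $cb^{a_1}\ge2(r+1)M$. Both are $\log_bM+O(1)$. For $a_0\le a<a_1$, consider exposing
\[
I_a=B_{a-1}(u)\cup B_a(w)\cup B_{j-1}(S).
\]
Let $A$ and $A'$ be the sets of free half-edges at $B_a(u)$ and at $B_j(S)$, respectively. Both have size $O(M)$. Call $a$ \textit{good} if both have size at least $c'M$, for a small constant $c'$. We claim that every typical pairing has a good $a$.

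By (T5), at least $M$ nodes $x\in X_{a_1}(u,\{w\})$ lie outside $B_j(S)$. For each, fix a shortest path $u=x_0,\dots,x_{a_1}=x$. Note that $d(x_i,w)>i$ for all $i$. If $x_{a_0},\dots,x_{a_1}$ all avoid $B_j(S)$, say that $x$ has type I and put $a=a_0$. Otherwise say that $x$ has type II, and let $a$ be the last index with $x_a\in B_j(S)$, so that $d(x_a,S)=j$. In both cases $x_a,x_{a+1}\notin I_a$. The half-edge at $x_a$ leading to $x_{a+1}$ therefore lies in $A$. For type II it also lies in $A'$.

There are $O(1)$ choices of type and index, and each half-edge arises from $O(1)$ nodes $x$. So one choice gives $\Omega(M)$ half-edges. If its type is II, we are done. If its type is I, then $|A|=\Omega(M)$ for $a=a_0$. By (T1), at least $cM$ edges leave $B_j(S)$. At most $cM/2$ of them touch $B_{a_0}(\{u,w\})$, so $|A'|\ge cM/2$. This proves the claim.

\textit{Step 2: the uniform pairing containing $F_0$.} Fix $a$. For $v\in\{u,w\}$, let $T_v$ be the tree of non-backtracking walks from $v$ up to length $k\le a$. Label each leaf by the number of its non-backtracking extensions of total length $a+1+j$ that end in $S$. Let $\mathcal E_a$ be the event that $j$ exists, $a$ is good, and $T_u\cong T_w$.

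Expose $I_a$, which includes all of $F_0$, and suppose that $a$ is good. The last $j$ edges of any counted walk are exposed. So are its first $a+1$ edges if it starts at $w$, and its first $a$ edges if it starts at $u$. Hence $T_w$ is determined. The labels of $T_u$ have the form in Lemma~\ref{lem:tree}, with $\Omega_0=A\cup A'$ and
\[
g_i(\{e,f\})=\alpha_i(e)\beta(f)+\alpha_i(f)\beta(e).
\]
Here $\alpha_i(e)$ counts the non-backtracking walks of length $a$ that extend leaf $i$ and end at the node of $e$. The number $\beta(f)$ counts those of length $j$ from the node of $f$ to $S$.

Take $E_i=\{e:\alpha_i(e)>0\}$, and let $\Gamma$ consist of all pairs $\{e,f\}$ with $e\in A$, $f\in A'$ and $e\ne f$. Conditions (i) and (ii) hold with $m=\Delta=\Theta(M)$ and a constant $\gamma$. Take the least $k$ with $K\ge3\log n$. Then (iii) holds if $C_3$ is large, so $\Pr(\mathcal E_a)\le n^{-3}$. Note that $\mathcal E_a$ is decided by adaptively revealing $O(M)$ pairs.

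\textit{Step 3: conditioning on $\mathcal C$.} Suppose that $\mathcal C$ holds and that a partial pairing $F\supseteq F_0$ with $O(M)$ pairs has been revealed. Let $N$ half-edges be free, and fix two of them, $e$ and $f$. Take a completion in $\mathcal C$ that contains $\{e,f\}$. It has $N-O(b^{\ell_0})$ ordered pairs $(e',f')$ outside $F$ at distance at least $\ell_0$ from this edge. Switch to $\{e,e'\}$ and $\{f,f'\}$. By Lemma~\ref{lem:switch}, the result is again a completion in $\mathcal C$. It determines both the original pairing and $(e',f')$. Hence the conditional probability of $\{e,f\}$ is at most $1/(N-O(b^{\ell_0}))$.

Each history of $O(M)$ revealed pairs is therefore at most $(1+O(b^{\ell_0}/n))^{O(M)}=1+o(1)$ times as likely as in Step 2. So $\Pr(\mathcal E_a\mid\mathcal C)=O(n^{-3})$. Finally, for typical pairings and large $C_2$ we have $a+1+j\le\log_b(M^2/|S|)+O(1)\le t$. The event in the lemma thus implies one of the $O(1)$ events $\mathcal E_a$.
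\end{proof}

\subsection{Combining the layers}
A standard layer of radius $\rho$ with input $\chi$ determines $\WL^\rho[\chi]$. For a nested layer, this holds because $\rho$ rounds of 1-WL give the root the same color in $G_v^\rho$ as in $G$. In particular, no layer loses information. If some height exceeds $h_*$, part (b) follows from Lemma~\ref{lem:pool} and the injectivity of $\psi_{h_*}$.

Assume now that all heights are at most $h_*$. Let the last layer have radius $\rho$ and input $\chi$, and put $\chi'=\WL^{\rho-1}[\chi]$. The final states determine $\WL^1[\chi']$, so it suffices to show that $\chi'$ is injective. The last layer contributes at most $b^2C_1n\log n\le\Lambda/3$ to $\Lambda$ if $C$ is large, and we disregard its term. For every other nested layer $i$, the coloring $\chi'$ determines $L_i-1$ rounds of 1-WL applied to the output of layer $i$. Among these layers, either those of large height or those of small height contribute at least $\Lambda/3$.

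\textit{The large heights contribute at least $\Lambda/3$.} If one of these layers has $b^{2h_i+L_i-1}\ge C_1n\log n$, apply (\ref{eq:single}) with a suitable $L\le L_i-1$. Otherwise all the radii $R_i=h_i+L_i-1$ satisfy $b^{R_i}=O(n/\log n)$. They differ pairwise by at least $2\log_b\log n$, so there are $o(\log n)$ of them. Fix $u\ne w$, and take the events $\mathcal E_i$ of Lemma~\ref{lem:large} for the parameters $(h_i,L_i-1)$. The exposure in property (3) for one radius determines the events of all smaller radii, by property (2). The conditional bounds therefore multiply:
\[
\Pr\Big(\bigcap_i\mathcal E_i\Big)\le\exp\big(o(\log n)-\Omega(\Lambda/n)\big)\le n^{-3}.
\]
A union bound over $u$ and $w$ finishes this case.

\textit{The small heights contribute at least $\Lambda/3$.} Keep only the first layer of each small height. This loses at most a factor $2$ in the sum, because the $L_i$ are distinct integers and the first is the largest. There remain $O(\log\log n)$ layers. Discard those whose term is less than $1/\log n$ times the largest remaining term. The retained terms still sum to $\Omega(\Lambda)$, and their $L_i$ differ by $O(\log\log n)$. Let $L_*$ be the least retained $L_i$, and put
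\[
S=\bigcup_{i\text{ retained}}B_{L_i-L_*}(S_{h_i}),\qquad\ell_0=1+2\max_{i\text{ retained}}h_i.
\]
The output of the last retained layer determines $1_S$. Hence $\chi'$ determines $\WL^{L_*-1}[1_S]$.

By \citep{mww}, when $b^{2\ell_0-1}=o(n)$, the numbers of cycles of lengths $\ell=3,\dots,\ell_0$ in $G$ are within $o(1)$ in total variation of independent Poisson variables with means $b^\ell/(2\ell)$. The smallest height tends to infinity. By Chebyshev's inequality, w.h.p.\ there are therefore at least $b^\ell/(4\ell)$ cycles of length $\ell=2h_i+1$ for every retained $i$ simultaneously. By (T2), the balls of radius $L_i-L_*$ around these cycles are pairwise disjoint, and each has $\ell b^{L_i-L_*}$ nodes. Thus w.h.p.
\[
|S|=\Omega(\Lambda b^{-L_*})\qquad\text{and}\qquad|S|\le(\log n)^{O(1)}.
\]

Let $F_0$ be the set of pairs touching $S$. By (\ref{eq:Sh}), $S$ is a union of balls around all cycles of length at most $\ell_0$, with radii depending only on their lengths. Conditioning on the value of $(S,F_0)$ is therefore exactly conditioning on the event $\mathcal C$ of Lemma~\ref{lem:small}. For large $C$ we have $L_*-1\ge\log_b(n\log n/|S|)+C_2$. That lemma and a union bound show that $\chi'$ is injective w.h.p. This proves (b).

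In part (c) we have $h\le h_*$, so Lemma~\ref{lem:pool} is not needed. The argument for a large height can use $e_h$, and the argument for a small height uses only $1_{S_h}$. The degree base determines both. \qed

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:lower}
We may assume $\Lambda\le n\log n$. Let $\bar h$ be the largest height. Let $k$ be the largest integer with $K:=2rb^k\le0.01\log n$, so that $k\to\infty$.

\begin{definition}
A pair of nodes $u,w$ is \textbf{quiet} if $d(\{u,w\},S_{h_i})>L_i+1$ for every nested layer $i$, if $d(u,w)>2\bar h+2$, and if $B_{k-1}(\{u,w\})$ induces two disjoint trees.
\end{definition}

The two nodes of a quiet pair hear about no cycle. We show that such a pair exists, that a switching at it is invisible to the network, and that the switching changes the isomorphism type.

\begin{lemma}\label{lem:quiet}
$G$ has a quiet pair with probability at least $1-O(\Lambda/(n\log n))-o(1)$.
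\end{lemma}
\begin{proof}
It suffices to prove this in the pairing model. A \textit{lasso of type $(p,\ell)$} at $v$ consists of a cycle of length $\ell$ and a path of length $p\ge0$ from $v$ that meets the cycle only at its end. Let $\mathcal L$ be the set of types satisfying
\[
\ell\le2h_i+1\quad\text{and}\quad p\le L_i+1+h_i-\lfloor\ell/2\rfloor\qquad\text{for some nested layer }i.
\]
By (\ref{eq:Sh}), the first condition of quietness holds if neither node has a lasso with type in $\mathcal L$. Every such lasso has at most $D+2$ edges, and summing geometric series gives
\begin{equation}\label{eq:lasso}
\sum_{(p,\ell)\in\mathcal L}b^{p+\ell}=O(\Lambda).
\end{equation}

\textit{Step 1: sites and ports.} Fix $t=\lfloor n^{0.03}\rfloor$ disjoint pairs of nodes, called \textit{sites}, and expose the balls of radius $k-1$ around these $2t$ roots. W.h.p.\ there is no collision, and we condition on such an outcome. Each site then has two trees of depth $k$. Their leaves carry $K$ free half-edges in total, which we call \textit{ports}. An \textit{outer path} joins two ports through nodes outside all the trees. An \textit{outer lasso} starts with a port and has all its other nodes outside the trees.

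A direct count shows that, for $d=O(\log n)$, the expected number of outer paths of length $d$ between two given ports is $O(b^d/n)$. Indeed, there are at most $(nrb)^{d-1}$ candidates, each present with probability $(1+o(1))(rn)^{-d}$. In the same way, a given port has $O(b^{p+\ell}/n)$ outer lassos of type $(p,\ell)$ in expectation. Since $(tK)^2n^{-0.1}\to0$, w.h.p.
\begin{equation}\label{eq:long}
\text{every outer path and every outer lasso has more than }0.9\log_bn\text{ edges.}
\end{equation}

\textit{Step 2: the obstructions involve one or two ports.} Assume (\ref{eq:long}), and take a lasso at a root with at most $D+2$ edges. Split its non-tree edges into pieces that are connected through nodes outside the trees. Each piece is an outer path, an outer lasso, or a tree with three legs ending at ports. By (\ref{eq:long}), a piece of the last kind has more than $1.35\log_bn$ edges. So there is exactly one piece. It is an outer lasso at a port of the root's tree, or an outer path between two ports of that tree. Similarly, a path of length at most $2\bar h+2\le D+2$ between the two roots of a site uses exactly one outer path.

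Number the port positions of a site by $1,\dots,K$. The site is therefore quiet unless one of the following events occurs.
\begin{itemize}[leftmargin=2em]
\item $A_i$: port $i$ has an outer lasso of type $(p,\ell)$ with $(p+k,\ell)\in\mathcal L$.
\item $A_{ij}$, for ports in one tree whose nodes have their lowest common ancestor at depth $p$: the ports are joined by an outer path of length $d$ with $(p,2(k-p)+d)\in\mathcal L$.
\item $A_{ij}$, for ports in different trees: they are joined by an outer path of length at most $2\bar h+2-2k$.
\end{itemize}
For fixed $i$ and $p$ there are $O(b^{k-p})$ positions $j$ of the second kind. By Step 1 and (\ref{eq:lasso}), the events involving position $i$ have probabilities summing to
\begin{equation}\label{eq:load}
O\Big(\frac1n\sum_{(p,\ell)\in\mathcal L}b^{p+\ell-k}+\frac{b^{2\bar h-k}}n\Big)=O\Big(\frac{\Lambda}{n\log n}\Big).
\end{equation}

\textit{Step 3: resampling the ports.} Generate the remaining pairing by taking a uniform matching $P_0$ of the free half-edges and then permuting the $tK$ ports uniformly among the port positions. The result is still uniform. The outer paths and outer lassos move with the ports, so (\ref{eq:long}) depends only on $P_0$. Consider the first $\lfloor n^{0.01}\rfloor$ sites. Since $(n^{0.01}K)^2/(tK)\to0$, the ports assigned to them are within $o(1)$ in total variation of independent uniform ports. We work with independent ports, and declare $A_{ij}$ false if its two ports coincide.

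Given $P_0$, let $\sigma$ be the sum of the probabilities of the events involving a fixed position. By symmetry, it is the same for all positions. Its expectation is bounded by (\ref{eq:load}). By Markov's inequality, $\sigma\le1/8$ except with probability $O(\Lambda/(n\log n))$.

Suppose $\sigma\le1/8$. Each event involves at most two positions, so the events sharing a position with it have probabilities summing to at most $1/4$. With $x_A=2\Pr(A)$, we thus have $\Pr(A)\le x_A\prod_B(1-x_B)$, where $B$ ranges over these events. The Lov\'asz local lemma~\citep[Lemma 5.1.1]{alon} shows that a site avoids all its events with probability at least
\[
\prod_A(1-x_A)\ge e^{-4K\sigma}\ge e^{-K/2}\ge n^{-0.005}.
\]
The $\lfloor n^{0.01}\rfloor$ sites are independent given $P_0$, so w.h.p.\ one of them succeeds.
\end{proof}

Let $u,w$ be a quiet pair. Choose neighbors $u'$ of $u$ and $w'$ of $w$, and put $U=\{u,u',w,w'\}$. Let $G'$ be obtained by switching $uu',ww'$ to $uw,u'w'$. It is simple and $r$-regular.

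\begin{lemma}\label{lem:invisible}
After every layer, each node has the same state in $G$ as in $G'$. Moreover, $u$ and $w$ have the same state.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:switch}, the two graphs have the same cycles of length at most $2\bar h+1$. They also have the same distances from the set $U$, since a shortest path from $U$ uses no edge inside $U$. By (\ref{eq:Sh}), $d(U,S_{h_i})>L_i$ holds in both graphs for every nested layer $i$.

Call a node $v$ \textit{blank after layer $j$} if, for each nested layer $i\le j$, the distance $d(v,S_{h_i})$ exceeds the total radius of layers $i+1,\dots,j$. By induction on $j$, a blank node has the state that the network would compute on the infinite $r$-regular tree. The nodes of $U$ are always blank, which proves the second statement. Furthermore, if a layer has radius $\rho$, then all nodes within distance $\rho$ of $U$ are blank before that layer, in both graphs.

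Suppose the states in $G$ and $G'$ agree before some layer. If it is a message passing layer, the switching only replaces blank neighbors by blank neighbors, so the states still agree.

Now let the layer be nested with height $h$. Let $G^\circ$ consist of the edges common to $G$ and $G'$, and take a BFS tree of $G_v^h$. As noted after (\ref{eq:Sh}), the ends of non-tree edges and their ancestors lie in $S_h$, and hence outside $U$. So a switched edge in $G_v^h$ is a tree edge, and below it hangs a complete tree that meets no non-tree edge. Consequently $G_v^h$ is obtained from $(G^\circ)_v^h$ by attaching, at each node of $U$ of depth $s<h$, one complete branch of depth $h-s$. All attached nodes are blank. The same description holds for $(G')_v^h$. The two colored rooted subgraphs are therefore isomorphic, and every base gives them the same value.
\end{proof}

\begin{lemma}\label{lem:noniso}
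If $G$ is typical, $\psi_{h_*}$ is injective on $G$, and $n$ is large, then $G'\not\cong G$.
\end{lemma}
\begin{proof}
Suppose $\pi:G'\to G$ is an isomorphism, and let $Q$ be the set of nodes that it moves. If $d(v,U)>h_*$, the height-$h_*$ subgraph of $v$ is the same in both graphs. Then $\psi_{h_*}(\pi(v))=\psi_{h_*}(v)$ in $G$, so $\pi(v)=v$. Thus $|Q|=O(b^{h_*})=o(n)$.

Let $Q'$ be the set of $G$-neighbors of $Q$ outside $Q\cup U$. If $z\in Q'$ is adjacent to $y\in Q$, then it is also adjacent to $\pi(y)\in Q\setminus\{y\}$. Writing $e(\cdot)$ for edge counts in $G$, we get $|Q'|\le e(Q,Q')/2$. Also $e(Q,Q')\ge r|Q|-2e(Q)-4r$. Hence
\[
e(Q\cup Q')-|Q\cup Q'|\ge e(Q)+\tfrac12e(Q,Q')-|Q|\ge\tfrac12|Q|-2r.
\]
Since $|Q\cup Q'|\le(r+1)|Q|$, (T3) bounds the left side by $|Q|/4$. So $|Q|\le8r$.

Choose a constant $q$ with $b^q>8r$. On the two sides of the edge $uu'$ there are nodes $x$ and $x'$, both fixed by $\pi$, with $d(x,u)=d(x',u')=q$. Their distance in $G$ is $2q+1$. After the switching, they lie in different components of the forest induced by $B_{k-1}(\{u,w\})$. As $k\to\infty$, their distance in $G'$ exceeds $2q+1$. This contradicts the fact that $\pi$ preserves distances.
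\end{proof}

The hypotheses of Lemma~\ref{lem:noniso} hold w.h.p.\ by Lemma~\ref{lem:typical} and (\ref{eq:single}). Lemmas~\ref{lem:quiet}--\ref{lem:noniso} therefore prove part (a), which completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
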